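# Following the Best Available Expert in Polynomial Time: Bounded and Near-Optimal Log-Loss Regret

Claude

*Autonomous unpublished manuscript*

*Abstract—* **A recommendation system combines the votes of $N$ experts, only some of whom vote on each object. We compare its log loss with that of the best ordering of the experts, which follows its highest-ranked voter in every round. For i.i.d. availability and arbitrary advice, the known regret bounds over $T$ rounds were $\ln N!$ in exponential time and $\tilde O(\sqrt{NT})$ in polynomial time. We give two polynomial-time algorithms that work for every availability distribution without knowing it. The first has expected regret bounded independently of $T$. The bound is $O(N^2\ln^4N)$ in general, and $O(\ln^4N)$ when every two experts vote together with constant probability. The second has expected regret $O(N\ln^{7/2}(NT))$. A lower bound of $\Omega(N)$ shows that this is optimal up to logarithmic factors.**

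## I. INTRODUCTION

Most reviewers on a rating site are silent about most objects. A system that predicts a user's taste from their votes cannot simply identify one good reviewer and follow him. It has to do as well as the best of those who have voted on the object at hand.

Truong, Kiyavash and Borkar [1] studied this problem for the log loss, with availability that is random and independent of the advice. They compared a weighted average rule with the best currently available expert and obtained an excess loss of $\ln N$, whatever the number of rounds. Their proof assumes that the best expert always votes. This leaves open whether a practical system can have such a guarantee when every expert is sometimes absent.

The obstacle is computational. The Bayes mixture of all $N!$ orderings has regret at most $\ln N!$, but it maintains exponentially many weights. The known efficient algorithms have regret of order $\sqrt T$. We close this gap with the following results.

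- **Bounded regret.** An efficient algorithm has regret $O(D\ln^4N)$ at every horizon, where $D\le\binom N2$ measures how rarely experts vote together (Theorem 1). If availability is symmetric, as in [1], and a constant fraction of the experts vote on average, then $D=O(1)$.
- **Near-optimal regret.** Another efficient algorithm has regret $O(N\ln^{7/2}(NT))$ for every availability distribution (Theorem 2). It follows a perturbed leader, with a Gaussian perturbation whose covariance solves a convex program.
- **Lower bounds.** Every algorithm can be forced to have regret $\Omega(N)$, even under symmetric availability (Theorem 3). The update rule of [1] can have linear regret with three experts (Proposition 1).

Section II reviews earlier work. Section III gives the model and a reduction that removes the need to know the availability distribution. Sections IV and V analyze the two algorithms, Section VI contains the lower bounds, and Section VII lists what remains open.

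## II. RELATED WORKS

The rule studied in [1] is the specialist update of Freund et al. [2]. It competes with each single expert on the rounds in which he votes. Kleinberg et al. [3] introduced the best ordering as a benchmark, and the bound $\ln N!$ is the standard mixture bound [4] applied to orderings. Kanade and Steinke [5] showed that, for linear losses and adversarial availability, an efficient no-regret algorithm would learn DNF formulas.

Kanade et al. [6] avoided this difficulty by combining random availability with adversarial losses. Neu and Valko [7] considered the feedback used here, in which only the losses of available experts are seen. Saha et al. [8] and Schneider and Zimmert [9] improved the rates. The latter obtain $\tilde O(\sqrt{NT})$ for bounded losses and any unknown availability distribution, even with bandit feedback. To our knowledge, no better efficient bound was known for the log loss.

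Zhang [10] reports a bound of Bergam, Özcan and Hsu in terms of the largest variance of the losses under any weights. Fast rates call for the variance under the algorithm's own weights. The preprint [10] states such a bound without restricting availability. However, its argument applies the mirror descent inequality to a nonconvex surrogate, and its conclusion would overcome the barrier of [5]. We do not regard it as established.

The closest fast rates are those of Saad and Blanchard [11], who obtain constant regret for bounded exp-concave losses when the learner *chooses* a few experts to consult. We borrow their idea of estimating loss differences and paying for the variance with the curvature of the loss. In our problem the observed sets are imposed by an unknown distribution, and the benchmark changes with the set.

Section V uses the smoothed-potential analysis of perturbed leaders due to Abernethy et al. [12]. Other covariances for such perturbations are studied in [13], [14]. Our covariance satisfies the stationarity equation familiar from Gaussian variational inference [15]. The use of past samples as stand-ins for future ones, in Section III, goes back at least to Wu et al. [16].

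## III. SETTING

There are $N\ge2$ experts. The sets $E_1,E_2,\dots$ of available experts are drawn independently from an unknown distribution $\Gamma$ on the nonempty subsets of $\{1,\dots,N\}$. The advice $x_t\in(0,1)^N$ and the outcomes $y_t\in\{0,1\}$ are arbitrary and fixed in advance. Random sequences that are independent of the availability are covered by conditioning.

In round $t$ the system sees $E_t$ and the advice $x_t^i$ for $i\in E_t$. It predicts $\hat y_t$ and then sees $y_t$. The advice of absent experts is never revealed. Let $q_t^i$ be $x_t^i$ if $y_t=1$ and $1-x_t^i$ otherwise, and define $\hat q_t$ from $\hat y_t$ in the same way. The loss of the system is $-\ln\hat q_t$.

For an ordering $\sigma$, let $\sigma(A)$ be the highest-ranked member of $A$. The regret is

$$\mathrm{Reg}_T=\max_\sigma\ \mathbb E\sum_{t=1}^T\ln\frac{q_t^{\sigma(E_t)}}{\hat q_t}.\tag{1}$$

An algorithm is *efficient* if round $t$ takes $\mathrm{poly}(N,t)$ operations. We allow real arithmetic, elementary functions, standard linear algebra and Gaussian sampling. Throughout, $C$ denotes an absolute constant.

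We design both algorithms in an easier *look-ahead game*. For $n=1,2,4,\dots$, *epoch* $n$ consists of the steps $n,\dots,2n-1$. It also has $n-1$ *auxiliary* sets drawn independently from $\Gamma$. At the start of step $s$ in this epoch, the learner is told the *pool* $R_s$. This is the unordered multiset formed by $E_s,\dots,E_{2n-1}$ and the auxiliary sets of the epoch. Its size $m$ satisfies $n\le m<2n$.

Let $\mathcal F_s$ denote everything the learner knows at that moment, including its own random choices. By exchangeability,

$$\text{given }\mathcal F_s,\ \ E_s\text{ is a uniformly random member of }R_s.\tag{2}$$

A *look-ahead rule* supplies, for any requested set $A$, an $\mathcal F_s$-measurable probability vector $p_s^A$ on $A$. We require $p_1^A$ to be uniform.

**Lemma 1.** *Split the rounds into four classes modulo 4, and number the rounds of each class $s=1,2,\dots$. Take an efficient look-ahead rule, played on the advice and outcomes of the class. For each pair below, there is an efficient online algorithm whose available set and weights in round $s$ of the class have the same joint distribution as that pair:*

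*(a) $(E_s,\,p_s^{E_s})$;*

*(b) $(E',\,p_s^{E'})$, where $E'\sim\Gamma$ is independent of the look-ahead game.*

*Proof.* The case $s=1$ is trivial, so let $s$ lie in epoch $n=2^\ell\ge2$. The weights at step $s$ depend on the rule's random choices and on $E_1,\dots,E_{s-1}$ with their feedback. They also depend on $E_s,\dots,E_{2n-1}$ and the auxiliary sets drawn so far, but on no feedback for these sets. The number of such sets is at most

$$n+\sum_{j=0}^{\ell}(2^j-1)\le3n-3\le3(s-1).$$

By now the other three classes have displayed at least $3(s-1)$ sets, which are i.i.d. and independent of the sets of the present class. For (b), substitute them for all the sets without feedback, rerun the rule from step 1, and request weights for the true $E_s$. For (a), do the same but leave $E_s$ in its place. In both cases the inputs have the required joint distribution. □

Since the advice and outcomes are fixed, the expected regret of a round depends only on the joint distribution in Lemma 1. Regret bounds for the look-ahead game therefore transfer to (1), at the cost of a factor 4.

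## IV. CONVERGENCE OF ALGORITHM

In this section we show that the regret can be kept bounded for all time. Let $\Gamma_{ij}=\Pr(i,j\in E_1)$ and $\gamma(A)=\min_{i\ne j\in A}\Gamma_{ij}$. Summing over sets with $|A|\ge2$ and $\Gamma(A)>0$, define

$$D(\Gamma)=\sum_A\frac{\Gamma(A)}{\gamma(A)}\le\sum_A\Gamma(A)\sum_{\{i,j\}\subseteq A}\frac1{\Gamma_{ij}}\le\binom N2.\tag{3}$$

For each requested set $A$, the algorithm reconstructs a forecaster from the past occasions on which two members of $A$ voted together.

### A. Pairwise comparisons

Fix $A$ with $k=|A|\ge2$. Let $p$ be a positive probability vector on $A$, and let $q$ be a positive vector. Log-likelihood ratios are unbounded, so we truncate them at a level that depends on the weight of the winner. Whenever $q_i\ge q_j$, put

$$\psi_{ij}=-\psi_{ji}=\min\Big\{\ln\frac{q_i}{q_j},\ \ln\frac{e^2}{p_i}\Big\}.\tag{4}$$

Let $\beta=1/\ln(e^2k)$ and $c=\beta^2/5$.

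**Lemma 2.** *There is a number $G\ge0$ such that*

$$\sum_jp_j\psi_{ij}\ge\ln\frac{q_i}{\langle p,q\rangle}+G\quad\text{for every }i\in A,\tag{5}$$

$$\sum_{i,j}p_ip_j\big(\cosh(c\psi_{ij})-1\big)\le cG.\tag{6}$$

*Proof.* Put $u_j=q_j/\langle p,q\rangle$, so that $\sum_jp_ju_j=1$. Define

$$G=-\sum_jp_j\ln\max\{u_j,e^{-2}\}=\sum_jp_j\big[u_j-1-\ln\max\{u_j,e^{-2}\}\big].$$

Since $p_iu_i\le1$, we have $\ln(e^2/p_i)\ge\ln u_i+2$. Hence $\psi_{ij}\ge\ln u_i-\ln\max\{u_j,e^{-2}\}$ for all $i,j$, which gives (5).

Call $j$ *low* if $u_j<e^{-2}$. The bracket in $G$ is at least 1 for low $j$, and equals $u_j-1-\ln u_j\ge0$ otherwise. We will use

$$\cosh(az)-1\le a^2(\cosh z-1),\qquad0\le a\le1.\tag{7}$$

First consider pairs with a low member. Let $j$ be the member with the smaller $q$, so that $j$ is low. By (7) and (4),

$$\cosh(c\psi_{ij})-1\le\tfrac12(c/\beta)^2(e^2/p_i)^\beta.$$

Also $\sum_ip_i(e^2/p_i)^\beta\le(e^2k)^\beta=e$. Counting both orders, these pairs contribute at most

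$$e(c/\beta)^2\sum_{j\text{ low}}p_j\le c\sum_{j\text{ low}}p_j.$$

For the other pairs, use $|\psi_{ij}|\le|\ln u_i-\ln u_j|$ and the convexity of $\cosh$. They contribute at most $\sum_{j\text{ not low}}p_j(\cosh(2c\ln u_j)-1)$. For $u\ge e^{-2}$,

$$\cosh(2c\ln u)-1\le4c^2\,\frac{(u-1)^2}{2u}\le4e^2c^2(u-1-\ln u),$$

because $u-1-\ln u\ge(u-1)^2/(2\max\{u,1\})$. Finally, $4e^2c\le1$ for $k\ge2$. Adding the two contributions proves (6). □

### B. Bounded regret

The look-ahead rule for $A$ keeps scores $S_i$ for $i\in A$, initially 0, and a number $W$, initially 1. At step $s$, let $m_{ij}$ be the number of members of the pool that contain both $i$ and $j$.

If $m_{ij}=0$ for some distinct $i,j\in A$, the step is *idle*. The rule then uses uniform weights and changes nothing. Otherwise it sets

$$W\leftarrow\max\Big\{W,\ \max_{i\ne j\in A}\frac m{m_{ij}}\Big\},\qquad\eta=\frac cW,\qquad p_i\propto e^{\eta S_i},$$

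and takes $p_s^A=p$. After the outcome it updates

$$S_i\leftarrow S_i+\sum_{j\in A}p_jw_{ij}\psi_{ij},\qquad w_{ij}=\frac m{m_{ij}}\mathbf 1\{i,j\in E_s\},\quad w_{ii}=0.\tag{8}$$

Here $\psi$ is computed from $p$ and $q_s$. Only observed advice enters (8).

**Theorem 1.** *There is an efficient algorithm such that, for every $\Gamma$, every sequence of advice and outcomes, and every $T$,*

$$\mathrm{Reg}_T\le C\,D(\Gamma)\ln^4N\le C\,N^2\ln^4N.$$

*Proof.* Fix $A$ with $k\ge2$ and $\Gamma(A)>0$, fix $i\in A$, and write $\gamma=\gamma(A)$. By Lemma 1(b), it suffices to prove

$$\mathbb E\sum_{s\le T}\ln\frac{q_s^i}{\langle p_s^A,q_s\rangle}=O\Big(\frac{\ln^4k}{\gamma}\Big).\tag{9}$$

Consider the potential $\Phi=\eta^{-1}\ln\big(k^{-1}\sum_le^{\eta S_l}\big)$. It starts at 0. It is nondecreasing in $\eta$, so raising $W$ cannot increase it. By Jensen's inequality and the antisymmetry of $\psi$, the update (8) increases $\Phi$ by at most

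$$\frac1\eta\ln\sum_{l,j}p_lp_je^{\eta w_{lj}\psi_{lj}}\le\frac1\eta\sum_{l,j}p_lp_j\big(\cosh(\eta w_{lj}\psi_{lj})-1\big).$$

By (2), for $l\neq j$ the variable $w_{lj}$ is nonzero with conditional probability $m_{lj}/m$. Apply (7) with $a=\eta m/(c\,m_{lj})\le1$, and then (6). The conditional expected increase of $\Phi$ is at most

$$\frac1c\sum_{l,j}p_lp_j\big(\cosh(c\psi_{lj})-1\big)\le G.$$

By (5), the conditional expected increase of $S_i$ is at least $G$ plus the regret of the step. Moreover $S_i-\Phi\le(\ln k)/\eta$ at all times. The non-idle steps therefore contribute at most $(\ln k)\,\mathbb EW/c$ to (9), where $W$ has its final value. Each idle step contributes at most $\ln k$.

Call epoch $n$ *good* if every pair in $A$ lies in at least $\gamma n/4$ of its auxiliary sets. A good epoch has no idle steps, and $m/m_{lj}\le8/\gamma$ throughout it. Let $L$ be the total length of the other epochs. Then there are at most $L$ idle steps, and $W\le8/\gamma+2L$.

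For $n\ge2$, the expected number of auxiliary sets containing a given pair is at least $\gamma n/2$. Chernoff's bound gives

$$\mathbb EL\le1+\sum_{n=2,4,8,\dots}n\min\{1,k^2e^{-\gamma n/16}\}=O\Big(\frac{\ln k}\gamma\Big).$$

To see the last estimate, split the sum at $n_0=64(\ln k)/\gamma$. The terms up to $n_0$ total at most $2n_0$. The remaining terms total at most $\sum_nne^{-\gamma n/32}\le64/\gamma$, the sum again being over powers of two. Since $1/c=O(\ln^2k)$, (9) follows. □

Suppose that $\Gamma$ is permutation invariant and $\mathbb E|E_1|=\mu N\ge2$. Then $\Gamma_{ij}\ge\mu^2/2$, so the regret is $O(\mu^{-2}\ln^4N)$. For constant $\mu$, a guarantee of the kind sought in [1] thus holds with no expert who is always available.

Bounded regret also gives convergence when the best available expert is correct in the following sense.

**Corollary 1.** *Let $(x_t,y_t)$ be a random process independent of the availability. Suppose that, for some $\sigma$, the probability of $y_t=1$ given everything the system has seen when it predicts is $x_t^{\sigma(E_t)}$. Then $\hat y_t-x_t^{\sigma(E_t)}\to0$ almost surely.*

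*Proof.* The conditional expected regret of round $t$ is a relative entropy. By Pinsker's inequality it is at least $2(\hat y_t-x_t^{\sigma(E_t)})^2$. By Theorem 1, the sum of these squares has finite expectation. □

## V. UPPER BOUND ON LOSS

If a uniformly random pair votes in each round, then $D(\Gamma)=\binom N2$. To reach order $N$, we compare experts indirectly, through third parties. Such comparisons are noisy, and the noise must be paid for by what the system gains from averaging. We arrange this by letting a single matrix determine both the weights and the comparisons.

### A. The update rule

We first work with rewards $r_s\in[0,1]^N$ that are fixed in advance and observed on $E_s$. The rule restarts in each epoch $n\ge2$, with parameters

$$\lambda=(nN)^{-6},\qquad\Lambda=\ln(1/\lambda)>8,\qquad0<\eta\le\Lambda^{-1/2}.$$

Write $|v|$ for the Euclidean norm and $\operatorname{osc}v=\max_iv_i-\min_iv_i$. Let $\operatorname{avg}$ denote the average over the current pool, with multiplicity.

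Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$. For $\theta\in\mathbb R^N$ and a symmetric positive definite matrix $U$, define

$$M_A(\theta,U)=\mathbb E\max_{i\in A}(\theta+U\xi)_i,\qquad\rho(U)=\tfrac\lambda2\operatorname{tr}U^2-\ln\det U.$$

Let $J_A$ be the maximizing index, which is almost surely unique, and let $p_A$ be its distribution. For the current reward vector $r$, put

$$g_A=\mathbb E[r_{J_A}U\xi],\qquad V_A=\operatorname{Var}(r_{J_A})\le\tfrac14.$$

Both depend on $r$ only through its coordinates in $A$.

The epoch starts with $\theta=0$. At step $s$ the rule chooses

$$U=\arg\min_{U\succ0}\ \big\{\operatorname{avg}_AM_A(\theta,U)+\rho(U)\big\}.\tag{10}$$

It uses the weights $p_{E_s}$ and then updates

$$\theta\leftarrow\theta+\eta\,g_{E_s}.\tag{11}$$

The objective in (10) is $\lambda$-strongly convex. It tends to infinity as $U$ becomes singular or unbounded, so the minimizer exists and is unique.

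Let $K_A$ be the Hessian of $M_A$ in $\theta$, let $K=\operatorname{avg}_AK_A$, and let $\tau_A=\operatorname{tr}(U^2K_A)$.

**Lemma 3.** *At the minimizer of (10):*

*(i) $K+\lambda I=U^{-2}$ and $\frac12I\preceq U\preceq\lambda^{-1/2}I$;*

*(ii) $\operatorname{avg}_Ag_A=r-\lambda U^2r$ and $|U^{-1}g_A|^2\le V_A$;*

*(iii) $\|g_A\|_\infty\le\operatorname{osc}g_A\le\tau_A$ and $\operatorname{avg}_A\tau_A\le N$;*

*(iv) $|U(e_i-e_j)|\le\sqrt{2\pi}\,(\tau_A+\operatorname{osc}\theta)$ for all $i,j\in A$.*

*Proof.* The function $M_A$ is smooth and convex in $\theta$, with gradient $p_A$. Differentiating the Gaussian density gives

$$UK_A=\mathbb E[\xi e_{J_A}^{\mathsf T}],\qquad\text{and hence}\qquad g_A=U^2K_Ar.\tag{12}$$

(i) By (12), the derivative of the objective in a symmetric direction $X$ is $\operatorname{tr}(XUZ)$, where $Z=K+\lambda I-U^{-2}$. It vanishes for all $X$, so $UZ+ZU=0$. Since $U\succ0$, this forces $Z=0$. Now $K\succeq0$ gives $U\preceq\lambda^{-1/2}I$. By (12), $UK$ has operator norm at most 1, so $U^{-1}=UK+\lambda U$ has norm at most 2.

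(ii) The identity follows from (12) and (i). The coordinates of $\xi$ are orthonormal random variables with mean zero. Bessel's inequality therefore gives $|\mathbb E[r_{J_A}\xi]|^2\le V_A$.

(iii) The rows of the symmetric matrix $K_A$ sum to zero, because $p_A$ is a probability vector. Its off-diagonal entries are nonpositive, because raising $\theta_j$ cannot make another index more likely to win. Thus $K_A$ is a graph Laplacian:

$$K_A=\sum_{i<j}a^A_{ij}\,b_{ij}b_{ij}^{\mathsf T},\qquad b_{ij}=e_i-e_j,\quad a^A_{ij}\ge0.$$

The same holds for $K$.

Let $v=U^2b_{ij}$, so that $(K+\lambda I)v=b_{ij}$. Summing coordinates shows that $\sum_lv_l=0$, and so $\max v>0>\min v$. At a coordinate $l$ where $v$ is largest, $((K+\lambda I)v)_l>0$, which forces $l=i$. Likewise $v$ is smallest at $j$. This is the maximum principle for electrical networks, and it gives $\operatorname{osc}v=b_{ij}^{\mathsf T}U^2b_{ij}$. Consequently

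$$\operatorname{osc}g_A\le\sum_{i<j}a^A_{ij}\,|r_i-r_j|\,b_{ij}^{\mathsf T}U^2b_{ij}\le\tau_A.$$

The coordinates of $g_A$ sum to zero, so $\|g_A\|_\infty\le\operatorname{osc}g_A$. By (i), $\operatorname{avg}_A\tau_A=N-\lambda\operatorname{tr}U^2\le N$.

(iv) By (12) and the definition of $J_A$,

$$\tau_A=\mathbb E(U\xi)_{J_A}\ge\mathbb E\max\{(U\xi)_i,(U\xi)_j\}-\operatorname{osc}\theta=\frac{|Ub_{ij}|}{\sqrt{2\pi}}-\operatorname{osc}\theta.\qquad\square$$

Part (i) controls the Hessian at $\theta$. The next lemma extends this control over a whole step.

**Lemma 4.** *Let $U$ be the minimizer of (10) at $\theta$, and let $M=\operatorname{avg}_AM_A(\cdot,U)$. If $|U^{-1}v|\le1/(2\sqrt\Lambda)$, then*

$$M(\theta+v)\le M(\theta)+\langle\nabla M(\theta),v\rangle+\tfrac32|U^{-1}v|^2.$$

*Proof.* Fix a unit vector $u$, and put $h(t)=M(\theta+tUu)$ and $a=\sqrt\Lambda$. It suffices to show that $h''(t)\le3$ for $0\le t\le1/(2a)$.

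Integrate out the component of $\xi$ orthogonal to $u$. This gives $h(t)=\mathbb E\kappa(t+\zeta)$, where $\zeta$ is a standard normal variable and $\kappa$ is convex with Lipschitz constant at most $\|Uu\|_\infty\le\lambda^{-1/2}$. The second derivative of $\kappa$ is therefore a nonnegative measure $\nu$ of mass at most $2\lambda^{-1/2}$. With $\varphi$ the standard normal density,

$$h''(t)=\int\varphi(x-t)\,\nu(dx),\qquad h''(0)=u^{\mathsf T}UKUu\le1.$$

For $x\le a$ we have $\varphi(x-t)\le e^{ta}\varphi(x)$. For $x>a$ we have $\varphi(x-t)\le\varphi(a-t)\le e^{ta}\varphi(a)$, and $\varphi(a)=\sqrt{\lambda/(2\pi)}$. Hence $h''(t)\le e^{1/2}(1+2/\sqrt{2\pi})<3$. □

### B. Computing the update

For any $\varepsilon>0$, we can compute $p_{E_s}$ and $g_{E_s}$ with expected $\ell_1$ error at most $\varepsilon$ in time $\mathrm{poly}(n,N,1/\varepsilon)$, as follows.

By Lemma 3(i), we may restrict (10) to $\frac12I\preceq U\preceq\lambda^{-1/2}I$. Projection onto this set amounts to clipping eigenvalues. The symmetric part of $\operatorname{avg}_A\xi e_{J_A}^{\mathsf T}+\lambda U-U^{-1}$ is an unbiased gradient estimate, with second moment at most $16N$ on this set.

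For a $\lambda$-strongly convex objective whose gradient estimates have second moment at most $Q$, $\ell$ steps of projected stochastic gradient descent with weighted averaging give expected suboptimality at most $2Q/(\lambda(\ell+1))$ [17]. We thus obtain $U'$ in the same set with $\mathbb E\|U'-U\|_F^2\le64N/(\lambda^2\ell)$.

The sum of the two relative entropies between $U\xi$ and $U'\xi$ is

$$\tfrac12\|U^{-1}U'-UU'^{-1}\|_F^2\le8\|U'-U\|_F^2.$$

Their total variation distance $\delta$ is therefore at most $2\|U'-U\|_F$. Replacing $U$ by $U'$ changes $p_A$ by at most $2\delta$ in $\ell_1$. By coupling and the Cauchy–Schwarz inequality, it changes $g_A$ by at most $2\sqrt{\delta N/\lambda}$ in Euclidean norm. Finally, both quantities are means of random vectors with second moment at most $N/\lambda$, so polynomially many samples estimate them.

The implemented rule uses these estimates with $\varepsilon=1/(5n)$. It clips each coordinate of the estimate of $g_{E_s}$ to $[-2nN,2nN]$. This cannot increase the error, since $\|g_{E_s}\|_\infty\le mN$ by Lemma 3(iii). Clipping gives $\operatorname{osc}\theta\le4\eta n^2N$, so throughout the epoch

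$$N+\operatorname{osc}\theta\le2n^2N.\tag{13}$$

### C. Regret of the rule

**Lemma 5.** *Let $p_s$ be the weights used by the implemented rule, and let $V_s$ be the variance of $r_s$ under $p_s$. For every $\sigma$, summing over any initial segment of epoch $n\ge2$,*

$$\mathbb E\sum_s\big(r_s^{\sigma(E_s)}-\langle p_s,r_s\rangle\big)\le\frac{N\Lambda}\eta+\frac{3\eta}2\,\mathbb E\sum_sV_s.\tag{14}$$

*Proof.* Put $H_A(\theta,U)=M_A(\theta,U)-\theta_{\sigma(A)}\ge0$. For a pool $R$, define

$$\Psi_R(\theta)=\min_{U\succ0}\big\{\operatorname{avg}_{A\in R}H_A(\theta,U)+\rho(U)\big\}.$$

The minimizer is that of (10). Taking $U=I$ for the first bound and minimizing $\rho$ for the second, we get

$$\Psi_R(0)\le\sqrt N+\lambda N/2\le N,\qquad\Psi_R(\theta)\ge-N\Lambda/2.\tag{15}$$

Moving $\theta$ by $v$ changes each $H_A$, and hence $\Psi_R$, by at most $\operatorname{osc}v$.

Condition on $\mathcal F_s$. Let $R$ be the pool, of size $m\ge n\ge2$, and let $U$ be the exact minimizer at the current $\theta$. We first analyze an exact step. Put $z=\operatorname{avg}_A(p_A-e_{\sigma(A)})$. By (2), the expected regret of the step is $-\langle z,r\rangle$.

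If the member $E$ is drawn, the pool becomes $R-E$. Let

$$\Delta_{A,E}=H_A(\theta+\eta g_E,U)-H_A(\theta,U).$$

By Lemma 3(iii), $|\Delta_{A,E}|\le\eta\tau_E$ for every $A$. Deleting one of $m$ such terms changes their average by at most $2\eta\tau_E/m$. By Lemma 3(ii), Lemma 4 applies to $v=\eta g_E$. Therefore

$$\operatorname{avg}_{A\in R-E}\Delta_{A,E}\le\eta\langle z,g_E\rangle+\tfrac32\eta^2V_E+\frac{2\eta\tau_E}m.$$

Bound $\Psi_{R-E}(\theta+\eta g_E)$ by evaluating its objective at the old matrix $U$, and average over $E\in R$. The average over $E$ of $\operatorname{avg}_{A\in R-E}H_A(\theta,U)$ is exactly $\operatorname{avg}_{A\in R}H_A(\theta,U)$. Using Lemma 3(ii) and (iii), we obtain

$$\operatorname{avg}_E\Psi_{R-E}(\theta+\eta g_E)-\Psi_R(\theta)\le\eta\langle z,r\rangle-\eta\lambda\langle z,U^2r\rangle+\tfrac32\eta^2\operatorname{avg}_EV_E+\frac{2\eta N}n.\tag{16}$$

Each $p_A-e_{\sigma(A)}$ is a convex combination of vectors $e_i-e_j$ with $i,j\in A$. By Lemma 3 and (13),

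$$\lambda|\langle z,U^2r\rangle|\le\lambda|Uz|\,|Ur|\le\sqrt{2\pi\lambda N}\,(N+\operatorname{osc}\theta)\le\frac2n.$$

The implemented step differs from the exact one in three ways. In expectation, its mean reward differs by at most $\varepsilon$, its variance by at most $3\varepsilon$, and the next potential by at most $2\eta\varepsilon$. After (16) is divided by $\eta$, these errors add at most $5\varepsilon=1/n$.

Now sum over at most $n$ steps and use (15). The left side of (14) is at most

$$\frac{N(1+\Lambda/2)}\eta+2N+3+\frac{3\eta}2\,\mathbb E\sum_sV_s.$$

Since $\Lambda>8$, $\eta<1/2$ and $N\ge2$, this implies (14). □

The variance in (14) is taken under the system's own weights, so the curvature of the loss can cancel it.

**Theorem 2.** *There is an efficient algorithm such that, for every $\Gamma$, every sequence of advice and outcomes, and every $T$,*

$$\mathrm{Reg}_T\le C\,N\ln^{7/2}(NT).$$

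*Proof.* If a random variable $Z$ takes values in an interval of length $B$, then

$$\ln\mathbb Ee^Z\ge\mathbb EZ+\frac{\operatorname{Var}Z}{2+B}.\tag{17}$$

Indeed, $Y=Z-\ln\mathbb Ee^Z$ satisfies $Y\ge-B$ and $\mathbb Ee^Y=1$. For $y\ge-B$ we have $e^y-1-y\ge y^2/(2+B)$. Taking expectations gives (17).

By Lemma 1(a), it suffices to bound the regret in the look-ahead game. The first step uses uniform weights and costs at most $\ln N$. In epoch $n\ge2$, shrink the advice to

$$\bar x_s^i=(1-1/n)\,x_s^i+1/(2n).$$

The corresponding likelihoods $\bar q_s^i$ lie in $[1/(2n),1]$. Shrinking raises the loss of any ordering by at most $-n\ln(1-1/n)\le2$ over the epoch.

Run the rule with

$$B=\ln(2n),\qquad r_s^i=1+\frac{\ln\bar q_s^i}B,\qquad\eta=\frac1{2\sqrt\Lambda},$$

and predict $\langle p_s,\bar x_s\rangle$. By (17),

$$\ln\frac{\bar q_s^{\sigma(E_s)}}{\langle p_s,\bar q_s\rangle}\le B\big(r_s^{\sigma(E_s)}-\langle p_s,r_s\rangle\big)-\frac{B^2}{2+B}V_s.$$

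We have $3\eta/2<0.27<B/(2+B)$, so the last term absorbs the variance term of Lemma 5. The expected regret on any initial segment of the epoch is therefore at most $2BN\Lambda^{3/2}+2$. At most $\log_2T$ such epochs have begun by step $T$, and in each of them $B$ and $\Lambda$ are $O(\ln(NT))$. □

The Bayes mixture of the two algorithms attains the smaller of the bounds in Theorems 1 and 2, plus $\ln2$.

Both results extend to any $\alpha$-exp-concave loss $\ell$ with values in $[0,1]$ and $\alpha\le1$, such as the squared error of a rescaled star rating. In Theorem 1, take $q=e^{-\alpha\ell}$, which multiplies the bound by $1/\alpha$. In Lemma 5, take $r=1-\ell$ and $\eta=\min\{\Lambda^{-1/2},2\alpha/9\}$, and apply (17) to $Z=-\alpha\ell$. This gives regret $O\big(N\ln^2(NT)\,(\alpha^{-1}+\sqrt{\ln(NT)})\big)$.

## VI. LOWER BOUNDS ON LOSS

We first show that the factor $N$ in Theorem 2 is necessary. In particular, symmetric availability alone does not permit regret $\ln N$ against the best ordering.

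**Theorem 3.** *Let $\Gamma$ be uniform on pairs of experts, and let $T\ge N$. For every algorithm, efficient or not, some sequence of advice and outcomes gives $\mathrm{Reg}_T\ge N/3200$.*

*Proof.* Declare each expert *informed* independently with probability $1/2$. In each round, independently draw $u$ uniformly from $\{2/5,3/5\}$, let $v=u\pm1/5$ with a fair sign, and let $y_t=1$ with probability $v$. Informed experts advise $v$, and the others advise $u$. Let $\sigma$ rank the informed experts first.

Given the types and everything the system has seen, the probability of $y_t=1$ is $x_t^{\sigma(E_t)}$. By Pinsker's inequality, the expected regret of round $t$ is at least $2\,\mathbb E(\hat y_t-x_t^{\sigma(E_t)})^2\ge0$.

Let $t\le N/8+1$. With probability at least $1/2$, neither member of $E_t$ has appeared before. Given this, their advice consists of one $2/5$ and one $3/5$ with probability $1/4$. On that event, given what the system has seen, $x_t^{\sigma(E_t)}$ is equally likely to be either value. The conditional mean squared error is then at least $1/100$.

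Each of these rounds therefore contributes at least $1/400$, and there are at least $N/8$ of them. Some realization of the types, advice and outcomes attains the average. □

Next we show that a new algorithm was needed. The rule of [1], [2] starts from uniform weights and predicts the weighted average of the available advice. It then multiplies the weight $p^i$ of each available expert by $q_t^i/\hat q_t$.

**Proposition 1.** *There is an instance with $N=3$ and $D(\Gamma)=2$ on which this rule has $\liminf_T\mathrm{Reg}_T/T\ge\frac12\ln2$.*

*Proof.* Let $E_t$ be $\{1,2\}$ or $\{2,3\}$ with equal probability. Let $y_t=1$ and $x_t=(0.8,0.1,0.05)$ for all $t$.

The weights always sum to 1, and $p^1$ never decreases from $1/3$. On a round with $E_t=\{1,2\}$ we therefore have $\hat y_t\ge1/3$, so $p^2/p^3$ is multiplied by at most $0.3$. On a round with $E_t=\{2,3\}$ it is multiplied by 2. Since $0.3\cdot2<1$, the law of large numbers gives $p^2/p^3\to0$ almost surely.

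Against the ordering $1,2,3$, the regret of a $\{2,3\}$ round thus tends to $\ln2$, and the regret of every round is nonnegative. Fatou's lemma completes the proof. □

## VII. CONCLUSION

When availability is i.i.d. and independent of the advice, a polynomial-time system can follow the best ordering of its experts with bounded log-loss regret. It can also come within logarithmic factors of the optimal order $N$. Neither guarantee requires symmetry, knowledge of the availability distribution, or an expert who always votes.

Our bounds hold in expectation, for advice and outcomes that do not react to the availability. We do not know whether they hold with high probability or against an adaptive adversary. It also remains open whether an efficient algorithm can have a single bound that is both nearly linear in $N$ and independent of $T$.

## REFERENCES

[1] A. Truong, N. Kiyavash, and V. Borkar, *Convergence analysis for an online recommendation system*, IEEE CDC-ECC, 2011.

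[2] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth, *Using and combining predictors that specialize*, STOC, 1997.

[3] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, *Regret bounds for sleeping experts and bandits*, COLT, 2008.

[4] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[5] V. Kanade and T. Steinke, *Learning hurdles for sleeping experts*, ACM Transactions on Computation Theory, 2014.

[6] V. Kanade, H. B. McMahan, and B. Bryan, *Sleeping experts and bandits with stochastic action availability and adversarial rewards*, AISTATS, 2009.

[7] G. Neu and M. Valko, *Online combinatorial optimization with stochastic decision sets and adversarial losses*, NIPS, 2014.

[8] A. Saha, P. Gaillard, and M. Valko, *Improved sleeping bandits with stochastic action sets and adversarial rewards*, ICML, 2020.

[9] J. Schneider and J. Zimmert, *Optimal cross-learning for contextual bandits with unknown context distributions*, NeurIPS, 2023.

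[10] T. Zhang, *Rank-induced PL mirror descent: a rank-faithful second-order algorithm for sleeping experts*, arXiv:2509.18138.

[11] E. M. Saad and G. Blanchard, *Constant regret for sequence prediction with limited advice*, arXiv:2210.02256.

[12] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, *Online linear optimization via smoothing*, COLT, 2014.

[13] C.-Y. Wei, *Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets*, arXiv:2610.17818.

[14] J. Negrea, A. Terenin, and G. Farina, *Anisotropic Gaussian follow-the-perturbed-leader for structured online learning*, arXiv:2612.49037.

[15] M. Opper and C. Archambeau, *The variational Gaussian approximation revisited*, Neural Computation, 2009.

[16] C. Wu, J. Sima, and W. Szpankowski, *Oracle-efficient hybrid online learning with unknown distribution*, COLT, 2024.

[17] S. Lacoste-Julien, M. Schmidt, and F. Bach, *A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method*, arXiv:1212.2002.
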